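# Nearly Linear Time Image Completion with Infinite Width Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting an untrained convolutional encoder–decoder to the observed pixels of an image is an effective way to impute the others. At infinite width, this becomes kernel regression with the convolutional neural tangent kernel (CNTK), a dense matrix indexed by the $N$ pixels. The best known exact method for computing this kernel needs order $N^2$ time and memory at the depths required for large holes, and it leaves an ill-conditioned linear system to be solved. In this work, we prove that the entire problem can be solved to accuracy $\delta$ in $N\,\mathrm{polylog}(N/\delta)$ arithmetic operations. The bound holds at every depth, for every mask and at every training time. It covers networks with nearest neighbor upsampling, with or without skip connections, on arrays of any fixed dimension. We show that the CNTK is exactly the kernel of a random partition of the image into boxes, and that it can be stored to high precision in polylogarithmic space. These two facts yield a recursive solver whose cost does not depend on the geometry of the mask.

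## 1 Introduction

Image completion is the problem of imputing the missing pixels of a partially observed image. It includes large hole inpainting and reconstruction from scattered pixels, and it has direct analogues for audio, video and volumetric data. The deep image prior [1] solves it without training data, by fitting an encoder–decoder network with a fixed random input to the observed pixels. Radhakrishnan, Stefanakis, Belkin and Uhler [2] placed this method in a general framework for matrix completion, in which the input is called the *feature prior*, and took the width to infinity. Training then reduces to kernel regression [3, 4]. If $K\in\mathbb R^{N\times N}$ is the CNTK and $Y_S$ lists the pixel values on the observed set $S$, the completed image is

$$\hat Y_\lambda=K_{:,S}\,(K_{S,S}+\lambda I)^{-1}Y_S, \tag{1}$$

where $\lambda=0$ corresponds to training to convergence. On large holes, this estimator was on average more accurate than both biharmonic inpainting and the corresponding finite networks trained with Adam [2].

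The obstacle to using Eq. [1] is its cost. Memory limits exact kernel inference to small images [5], and one remedy is a Nyström approximation [6]. A central contribution of [2] is an expansion algorithm that computes the exact CNTK of a network with $s$ downsampling layers in $O(16^s)$ time and $4^sN$ space. However, the same work argues that a hole of width $m$ requires $s\approx\log_2m$. For holes comparable to the image, both costs are again of order $N^2$. The linear system must then be solved directly or by a preconditioned iteration [7]. Even the fastest general solvers for dense matrices with favorable spectra take quadratic time [8].

In this work, we show that the quadratic cost can be removed. **Up to polylogarithmic factors, training an infinitely wide encoder–decoder costs no more than writing down its output** (Theorem 1). To our knowledge, no subquadratic algorithm was previously known for general masks at full depth. The polylogarithmic factors in our proof are very large, so the result settles the asymptotic complexity of the problem but is not yet a practical implementation.

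### Speed at Any Depth through Compression of the Kernel

In general the CNTK is not translation invariant, so the fast Fourier transform does not diagonalize it. Sketches of the CNTK [9] have cost polynomial in the inverse accuracy, and ridgeless regression with this kernel is polynomially ill conditioned. We show instead that $K(x,x')$ is computed by a recursion that reads the binary digits of $x$ and $x'$ and has a state of constant dimension. Interpolating in this state turns the recursion into a product of matrices of polylogarithmic size.

### Speed for Any Mask through Random Partitions

Fast multiplication does not by itself give a fast solver, since a mask can contain holes and clusters at every scale. Nearly linear solvers are known for Green's functions of elliptic operators on evenly spread points [10], but neither hypothesis is available here. We prove that $K(x,x')$ is the probability that $x$ and $x'$ lie in the same cell of a random partition. This identity yields spectral estimates that hold for all masks at once.

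## 2 Image Completion with the CNTK of Encoder–Decoder Networks

In this section, we define the networks and state the main result. Let $G_\ell=(\mathbb Z/2^\ell\mathbb Z)^d$, which we call *level* $\ell$. The pixels form $G_p$, so the image has side $n=2^p$ and $N=n^d$ pixels. We regard functions on $G_\ell$ as periodic functions on $\mathbb Z^d$.

**Definition 1 (Encoder–decoder).** Let $1\le s\le p-1$. The network has the following parts.

- The *feature prior* has channel inner product $1$ between a pixel and itself, and $\rho_0\in[0,1)$ between distinct pixels. Up to scaling, this is the limit of infinitely many i.i.d. channels used in [2].
- The *encoder* is a sequence of convolutions, $s$ of which have stride $2$.
- The *decoder* has stages $\ell=p-s+1,\dots,p$. Stage $\ell$ upsamples to level $\ell$ by nearest neighbors and may concatenate encoder features of that level (a skip connection). It then applies one or more convolutions, the first of width at least $2$.
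- One further convolution produces the output.

Convolutions have circular padding, no bias, and cubical filters of bounded width. Each level has a bounded number of them. All but the first are preceded by $\phi(t)=\max(t,\gamma t)$, where $0\le\gamma<1$.

We define the kernel by the standard infinite width recursion [2, 4, 11]. Each layer carries a covariance $\Sigma$ and a tangent kernel $\Theta$. In the first layer, both equal $\rho_0\mathbf 1\mathbf 1^T+(1-\rho_0)I$. Let $\check\phi$ be the dual activation [12, 13], applied entrywise, and let $\odot$ be the entrywise product.

1. The activation maps $(\Sigma,\Theta)$ to $\big(\check\phi(\Sigma),\ \check\phi(\Sigma)+\check\phi'(\Sigma)\odot\Theta\big)$.
2. A convolution maps each of the two matrices $M$ to $q^{-d}\sum_{a\in w^d}M(x+a,x'+a)$, where $w\ni0$ consists of $q$ consecutive integers. A stride then restricts to the even pixels.
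3. Upsampling maps $M$ to $M(\lfloor x/2\rfloor,\lfloor x'/2\rfloor)$.
4. A skip connection mixes the activated decoder and encoder pairs with weights $1-\beta$ and $\beta$, where $0<\beta<1$.

At every layer, $\Sigma$ has unit diagonal and $\Theta$ has a constant diagonal $\tau$ with $1\le\tau=O(p)$. The **CNTK** is $K=\Theta/\tau$ at the output. The mean output of gradient flow at time $t$ is

$$\hat Y(t)=K_{:,S}K_{S,S}^{-1}\big(I-e^{-tK_{S,S}}\big)Y_S. \tag{2}$$

Constants depend only on $d,\gamma,\rho_0,\beta$ and the two bounds in Definition 1. We count operations in real arithmetic, with unit cost for elementary functions and uniform random numbers.

**Theorem 1.** *There is a constant $C$ with the following property. For every depth $s$, mask $S$, data $Y_S$, ridge $\lambda\ge0$ and $\delta\in(0,\frac12)$, a randomized algorithm uses $N\log^C(N/\delta)$ operations and, with probability at least $1-\delta$, returns $\hat Y$ with*

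$$\|\hat Y-\hat Y_\lambda\|_2\le\delta\|Y_S\|_2 .$$

*The same holds with $\hat Y(t)$ in place of $\hat Y_\lambda$, for every $t\ge0$.*

The proof is in Appendix G and combines the next three sections. We write $X\lesssim X'$ if $X\le p^CX'$ for a constant $C$, using the positive semidefinite order $\preceq$ for matrices. The notation $\tilde O$ hides powers of $\log(N/\delta)$.

## 3 The CNTK is a Random Partition Kernel

An *arc partition* of a cycle is either the trivial partition or a partition into arcs, each containing at most half of the points. A *grid partition* of $G_\ell$ is a product of $d$ arc partitions, so its cells are boxes.

**Theorem 2.** *There is a random grid partition of $G_p$ such that*

$$K(x,x')=\mathbb P(x\text{ and }x'\text{ lie in the same cell}).$$

The proof is in Appendix B. It uses the view of a dual activation as a probability generating function [13, 14]. The theorem places the infinite width deep image prior in the same family as random binning and random forest kernels [15, 16].

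### A One-Dimensional Function Controls the Kernel at Every Scale

The next proposition (proof in Appendix C) involves a function $\mu(c)$ that measures how often the partition cuts between positions $c-1$ and $c$. Set

$$\alpha=1+\tfrac12\log_23\approx1.79 .$$

**Proposition 1.** *There is a function $\mu:\mathbb Z/n\mathbb Z\to[3^{-p},1]$, computable in $O(n)$ operations, such that:*

*(a) $\operatorname{diag}\big(\min_i\sqrt{\mu(x_i)}\big)\lesssim K$.*

*(b) If $x,x'$ differ only in coordinate $i$, and $x_i,x_i'$ are within distance $u\ge1$ of $c$, then $1-K(x,x')\lesssim u^{\alpha-1}\sqrt{\mu(c)}$.*

*Example.* Suppose that there are no skip connections and that each stage has one $3\times3$ convolution, followed by $1\times1$ convolutions. Then $3^s\mu$ repeats a row of Stern's diatomic sequence, which for $s=3$ is $1,4,3,5,2,5,3,4$. The mean of $\mu$ is $2^{-s}$ and its minimum is $3^{-s}$. Thus, at large depth, the kernel is far from translation invariant, and its smallest eigenvalue is $\lesssim3^{-s/2}$.

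## 4 Efficient Computation of the CNTK at Any Depth

Let $e_1,\dots,e_p\in\{0,1\}^d$ be the binary digits of $x$, most significant first, and let $e'_1,\dots,e'_p$ be those of $x'$. A *lattice of index $k$* is a subset $u_1\mathbb Z\times\dots\times u_d\mathbb Z$ of $G_p$, where the $u_i\le n$ are powers of two with product $k$. It has $N/k$ points.

**Theorem 3.** *(a) Any entry of $K$ can be computed exactly in $O(\log N)$ operations.*

*(b) In $\tilde O(1)$ operations, one can construct vectors $a,b\in\mathbb R^R$ and $R\times R$ matrices $H_\ell(e,e')$, with $R=\tilde O(1)$, such that*

$$\tilde K(x,x')=a^TH_1(e_1,e_1')\cdots H_p(e_p,e_p')\,b$$

*satisfies $|\tilde K(x,x')-K(x,x')|\le\delta$ for all $x,x'$.*

*(c) The block of $\tilde K$ between any two lattices of index $k$ can be multiplied by a vector in $\tilde O(N/k)$ operations.*

The proof is in Appendix D. The format in (b) is a quantized tensor train [17, 18]. Such representations can be built by interpolating a smooth function in its spatial variable [19]. The CNTK is rough in that variable, so we interpolate in the values of the kernel at the preceding level.

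## 5 Solving Kernel Regression for Arbitrary Masks

### Sparse Grids Capture the Large Eigendirections of the CNTK

We use hierarchical differences on sparse grids [20]. Sparse grids have previously been used to interpolate product kernels [21].

For $z\in\{0,\dots,n-1\}$, let $u(z)$ be the largest power of two dividing $z$, with $u(0)=n$. Put $\Delta f(z)=f(z)-f(z-u(z))$ for $z\ne0$, and $\Delta f(0)=f(0)$. In $d$ dimensions, apply $\Delta$ in every coordinate and let $Q_z=\prod_i[z_i,z_i+u(z_i))$. Clearing binary digits one at a time gives the telescoping identity $f=\sum_z\Delta f(z)\mathbf 1_{Q_z}$. For $k$ a power of two, define

$$\Gamma_k=\{z:|Q_z|\ge k\},\qquad \Pi_kf=\sum_{z\in\Gamma_k}\Delta f(z)\,\mathbf 1_{Q_z}.$$

The matrix $\Pi_k$ reads $f$ only on $\Gamma_k$ and has $O(p^d)$ nonzero entries per row. For $k\le N$, the set $\Gamma_k$ is the union of at most $(p+1)^d$ lattices of index $k$. For $k>N$, it is empty.

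**Proposition 2.** *There are a number $1\le P\lesssim1$ and a diagonal matrix $\Lambda\succeq N^{-C}I$ such that, for every power of two $k\ge1$:*

*(a) $K\succeq\Lambda$.*

*(b) $K_k^\perp=(I-\Pi_k)K(I-\Pi_k)^T$ satisfies $K_k^\perp\preceq Pk^\alpha\Lambda$ and $K_k^\perp(x,x)\le Pk^{\alpha-1}\Lambda(x)$.*

*(c) If $k\le N$, the pixels can be split into at most $dN/k$ groups such that, for $x,x'$ in the same group,*

$$K(x,x)+K(x',x')-2K(x,x')\le Pk^{\alpha-1}\Lambda(x).$$

*The matrix $\Lambda$, and the groups for each $k$, are computable in $\tilde O(N)$ operations.*

The proof is in Appendix E.

### Recursive Preconditioning Runs in Nearly Linear Time

Proposition 2 implies that raising the ridge to about $k^\alpha\Lambda$ shrinks both the kernel and the mask to size about $N/k$. An accelerated iteration pays a factor $k^{\alpha/2}$ for the larger ridge. Since $\alpha<2$, the saving exceeds the cost. The following theorem makes this precise and uses nothing further about neural networks.

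**Theorem 4.** *Let $K$ be a symmetric matrix with $\|K\|\le N^C$ that satisfies the conclusions of Proposition 2. Suppose that each block $K_{\Gamma_k,\Gamma_k}$ can be multiplied by a vector in $\tilde O(N/k)$ operations. For any $S$ and $\lambda\ge0$, one can construct in $\tilde O(N)$ operations a symmetric linear map $B$ that takes $\tilde O(N)$ operations to apply and, with probability at least $1-\delta$, satisfies*

$$(1-\delta)(K_{S,S}+\lambda I)^{-1}\preceq B\preceq(1+\delta)(K_{S,S}+\lambda I)^{-1}.$$

The proof is in Appendix F. It follows the template of recursive preconditioning [22, 23, 24] with leverage score sampling [25]. The closest version is the chain of increasingly regularized systems of Dereziński and Sidford [8], whose running time is quadratic. Here the sparse grids and the groups provide explicit reductions, so the matrix is never read in full.

## 6 Discussion

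In this work, we determined the complexity of infinite width image completion up to polylogarithmic factors. Three properties of the CNTK are responsible.

- **Partitions.** Nearest neighbor upsampling, convolution and the ReLU preserve random grid partitions (Theorem 2).
- **Compression.** The kernel is generated digit by digit from a state of constant dimension (Theorem 3).
- **Regularity.** Its local scale varies slowly enough to give an exponent $\alpha<2$ (Propositions 1 and 2).

### Toward a Practical Implementation

The exponent in Theorem 1 grows with the filter width, mainly because we interpolate over all conceivable states. Determining the true tensor train ranks, and analyzing the solver in floating point arithmetic, are natural next steps. The exact entry formula in Theorem 3(a) has no such overhead.

### Other Architectures

Our theorem does not cover bilinear upsampling, batch normalization or feature priors that depend on the image. For each of these, Proposition 2 and Theorem 3(c) identify conditions that would suffice.

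# Appendix

## A Preliminaries

**Dual activation.** Put $\omega=(1-\gamma)^2/(1+\gamma^2)\in(0,1]$. The arc-cosine formula [12] gives

$$\check\phi(1)=1,\qquad\check\phi(0)=\frac\omega\pi,\qquad\check\phi'(\rho)=1-\frac\omega\pi\arccos\rho=1-\frac\omega2+\frac\omega\pi\arcsin\rho .$$

Hence $\check\phi$ and $\check\phi'$ are power series whose coefficients are nonnegative and sum to $1$. The coefficient of $\rho^{2j+1}$ in $\arcsin\rho$ is $\binom{2j}j4^{-j}/(2j+1)$, which has order $j^{-3/2}$. So the coefficients of $\check\phi'$ of degree at least $m\ge1$ sum to at least a positive constant times $m^{-1/2}$.

Let $g(\varepsilon)=1-\check\phi(1-\varepsilon)$ on $[0,1]$. From $\arccos(1-\varepsilon)\le\frac\pi2\sqrt\varepsilon$ and integration,

$$1-\check\phi'(1-\varepsilon)\le\tfrac12\sqrt\varepsilon,\qquad\varepsilon\big(1-\tfrac13\sqrt\varepsilon\big)\le g(\varepsilon)\le\varepsilon. \tag{3}$$

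In particular, $g(\varepsilon)^{-1/2}\le\varepsilon^{-1/2}+\frac13$ for $\varepsilon>0$.

**The encoder.** Each encoder operation preserves matrices that are constant on the diagonal and constant off it. Only activations change the off-diagonal value of $\Sigma$, and there are $O(p)$ of them. By the last inequality, throughout the encoder,

$$1-\Sigma(x,x')\gtrsim1\qquad(x\ne x'). \tag{4}$$

**Standard tools.** We use the following four results.

- *Matrix Chernoff* [26]. The average of $m$ i.i.d. positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $L$ lies between $\frac12I$ and $\frac32I$, except with probability $2Ne^{-m/(12L)}$.
- *Chebyshev iteration* [27]. Let $B,M\succ0$, and let the spectrum of $BM$ lie in a known interval $[a,b]$ with $a>0$. There is a symmetric matrix $\hat B$, a polynomial in $BM$ times $B$, with $(1-\zeta)M^{-1}\preceq\hat B\preceq(1+\zeta)M^{-1}$. Applying it takes $O(\sqrt{b/a}\,\log(2/\zeta))$ applications of $B$ and $M$ and as many vector operations.
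- *Chebyshev interpolation* [28]. The Lagrange weights for $m$ Chebyshev nodes have $\ell_1$ norm at most $1+\frac2\pi\ln m\le m$ on the interval.
- *Rational approximation* [29, 27]. For each $m\ge1$, there is a polynomial of degree at most $m$ in $(1+x/m)^{-1}$ that is within $O(m2^{-m})$ of $e^{-x}$ on $[0,\infty)$.

## B Proof of the Random Partition Representation

We prove Theorem 2. Let $\mathcal P_\ell$ be the convex hull of the finitely many matrices $\mathbf 1\{x,x'\text{ share a cell}\}$ of grid partitions of $G_\ell$. It is closed. For $\ell\ge1$, it contains $I$ and $\mathbf 1\mathbf 1^T$, and hence $\Sigma$ and $\Theta/\tau$ for each encoder layer at level $\ell$.

Two arcs that each contain at most half of a cycle meet in an arc or not at all. Thus the common refinement of two grid partitions is a grid partition, and $\mathcal P_\ell$ is closed under entrywise products. It is therefore closed under $\check\phi$ and $\check\phi'$. The activation maps $\Theta/\tau$ to

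$$\frac1{1+\tau}\,\check\phi(\Sigma)+\frac\tau{1+\tau}\,\check\phi'(\Sigma)\odot\frac\Theta\tau, \tag{5}$$

so it preserves $\mathcal P_\ell$.

A convolution averages shifted partitions, and a skip connection forms a convex combination. Upsampling doubles every arc, so it maps $\mathcal P_\ell$ into $\mathcal P_{\ell+1}$. By induction, $\Sigma$ and $\Theta/\tau$ are random grid partition kernels *at every layer*. ∎

## C Estimates for the CNTK at Every Scale

We prove Proposition 1. Consider two pixels that differ only in one coordinate, where they take the values $a$ and $b$. By Appendix B, their kernel values do not depend on the other coordinates. By symmetry, they also do not depend on which coordinate differs. At each layer, write $\varepsilon(a,b)=1-\Sigma$ and $\theta(a,b)=\tau-\Theta$ for such a pair, and put $\varepsilon(c)=\varepsilon(c-1,c)$. Let the constant $r\ge1$ bound the total shift of the filters in any one stage, counting the output layer as part of the last stage.

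**Definition of $\mu$.** The *reference layer* is the first convolution of the last stage that has a skip connection. If there is no such stage, it is the last convolution of the encoder. Let $\ell_0\ge1$ be its level. By Eqs. [3] and [4], $1\lesssim\varepsilon(c)\le1$ at this layer.

Set $\mu\equiv1$ at the reference layer and propagate it as follows:

- Upsampling places $\mu(c)$ at $2c$ and zero at the odd positions.
- A convolution averages $\mu$ over the filter window.
- An activation leaves $\mu$ unchanged.

Let $\mu_\ell$ be the value at the end of level $\ell$, excluding the output layer, so that $\mu_{\ell_0}\equiv1$. The function in the proposition is $\mu_p$. It takes $O(n)$ operations to compute. Write $\mu(a,b]=\sum_{a<c\le b}\mu(c)$.

**Step 1: neighboring values are comparable.** Suppose that neighboring values of $\mu_\ell$ have ratio at most $\varrho$. After upsampling and the first convolution, of width $q\ge2$, the value at $c$ is $1/q$ times the sum of $\mu_\ell$ over a nonempty interval.

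If $q$ is even, the intervals for $c$ and $c+1$ are equal or are shifts by one. If $q$ is odd, one is the other together with an adjacent point. The new ratio is thus at most $\varrho+1$, and further averaging cannot increase it. Hence neighboring values of every $\mu_\ell$ have ratio at most $p$.

**Step 2: growth in windows.** The total shift in a stage has each parity with probability at least $1/3$. This holds for the first filter and is preserved by adding independent shifts. Therefore

$$\mu_{\ell+1}(c)\ge\tfrac13\min\{\mu_\ell(c'):|2c'-c|\le r\}.$$

Also, each stage conserves mass and, after upsampling, moves it by at most $r$. Iterating these facts over $j\le p-\ell_0$ stages gives

$$\mu_p(c)\ge3^{-j}\min_{|2^jc'-c|\le r2^j}\mu_{p-j}(c'),\qquad\sum_{|c''-c|\le u}\mu_p(c'')\le\sum_{|2^jc'-c|\le u+r2^j}\mu_{p-j}(c').$$

In particular, $3^{-p}\le\mu_p\le1$.

Take $u=2^i$ and $j=\min(i,p-\ell_0)$. The last sum has $O(2^{i-j})$ terms. If $j=i$, each term is $\lesssim$ the displayed minimum, by Step 1. Otherwise, each term and the minimum equal $1$. Since $2^{i-j}3^j\le3^i$, rounding $u$ up to a power of two gives

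$$\sum_{|c''-c|\le u}\mu_p(c'')\lesssim u^{\log_23}\mu_p(c)\qquad(u\ge1). \tag{6}$$

**Step 3: comparison with $\Sigma$.** The functions $\varepsilon(c)$ and $\mu(c)$ obey the same linear updates, except that an activation replaces $\varepsilon$ by $g(\varepsilon)$. By Eq. [3], $\varepsilon(c)\le\mu(c)$ from the reference layer onward. Moreover, an activation multiplies $\varepsilon(c)$ by at least $1-\frac13\sqrt{\max\mu}$.

Each stage multiplies $\max\mu$ by at most $\lceil q/2\rceil/q\le2/3$ and has boundedly many layers. The product of all these factors is therefore at least a positive constant. Hence, at the last hidden layer,

$$\varepsilon(c)\gtrsim\mu_p(c). \tag{7}$$

A union bound in the random partition for $\Sigma$ also gives $\varepsilon(a,b)\le\mu(a,b]$ for $a\le b$, at the reference layer and all later layers.

**Step 4: proof of (b).** We track a number $L$ such that $\theta(a,b)\le L\sqrt{\mu(a,b]}$ for all $a\le b$. At the reference layer, $L=\tau$ works. Upsampling preserves $L$, and so does a convolution, by Jensen's inequality. By Eq. [3], an activation replaces $\theta$ by

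$$g(\varepsilon)+\tau\big(1-\check\phi'(1-\varepsilon)\big)+\check\phi'(1-\varepsilon)\,\theta\le\theta+(1+\tau/2)\sqrt\varepsilon .$$

By Step 3, it increases $L$ by $O(p)$. Thus $L=O(p^2)$ at the output.

By Step 1, the last convolution changes $\mu$ by a factor $\lesssim1$. So $1-K\le\theta(a,b)\lesssim\sqrt{\mu_p(a,b]}$, and Eq. [6] gives (b).

**Step 5: proof of (a).** Let $(\Sigma,\Theta)$ be the last hidden layer, and put $\mu_*(x)=\min_i\mu_p(x_i)$. The entrywise power $\Sigma^{\odot m}$ is the kernel of the common refinement of $m$ independent partitions. It equals $\mathbb E\sum_X\mathbf 1_X\mathbf 1_X^T$, where $X$ ranges over the cells. Keeping only the singleton cells gives

$$\Sigma^{\odot m}\succeq\operatorname{diag}\big(\mathbb P(\{x\}\text{ is a cell})\big).$$

A pixel is a singleton if it is separated from its $2d$ neighbors. By Eq. [7] and Step 1, each of the $m$ partitions separates it from a given neighbor with probability $\gtrsim\mu_*(x)$. So it is a singleton with probability at least $\frac12$ for all $m\ge m_x$, where $m_x\lesssim1/\mu_*(x)$. Summing the power series and using the tail bound in Appendix A,

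$$\check\phi'(\Sigma)\gtrsim\operatorname{diag}\big(\sqrt{\mu_*}\big).$$

Every activation contributes the term $\check\phi(0)\mathbf 1\mathbf 1^T$ to $\Theta$, and all its other terms are positive semidefinite. Thus $\Theta\succeq\check\phi(0)\mathbf 1\mathbf 1^T$. By the Schur product theorem,

$$\check\phi(\Sigma)+\check\phi'(\Sigma)\odot\Theta\succeq\check\phi(0)\,\check\phi'(\Sigma).$$

The output convolution preserves the semidefinite order and averages the diagonal lower bound over a bounded window. Step 1 and $\tau=O(p)$ now give (a). ∎

## D Compression of the CNTK

We prove Theorem 3.

**The state.** Let $I_\ell$ be the identity kernel on $G_\ell$. Let $\Sigma_\ell$ and $K_\ell$ be the covariance and the normalized tangent kernel at the end of decoder stage $\ell$, including the output layer when $\ell=p$. At $\ell=p-s$, use the end of the encoder. For $\ell<p-s$, set both equal to $I_\ell$.

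Put $x^{(\ell)}=\lfloor x/2^{p-\ell}\rfloor$, and take $r$ from Appendix C. The state $v_\ell\in[0,1]^h$ consists of the $h=3(2r+1)^{2d}$ numbers

$$(I_\ell,\Sigma_\ell,K_\ell)\big(x^{(\ell)}+a,\ x'^{(\ell)}+a'\big),\qquad a,a'\in\{-r,\dots,r\}^d .$$

Then $v_0=(1,\dots,1)$, and $K(x,x')$ is a coordinate of $v_p$.

We have $x^{(\ell)}=2x^{(\ell-1)}+e_\ell$. For any shift $\xi$ with $\|\xi\|_\infty\le r$, the offset $\lfloor(e_\ell+a+\xi)/2\rfloor$ lies in $\{-r,\dots,r\}^d$. So the entries of level $\ell-1$ that are needed for $v_\ell$ all belong to $v_{\ell-1}$. An entry of $I_\ell$ is an entry of $I_{\ell-1}$ times an indicator that the parities agree. Each encoder kernel is a convex combination of $I_\ell$ and $\mathbf 1\mathbf 1^T$. Therefore

$$v_\ell=F_{\ell,e_\ell,e'_\ell}(v_{\ell-1})$$

for explicit maps $F$. After the encoder values and the diagonals $\tau$ are computed in $O(p)$ operations, each map takes $O(1)$ operations. This proves (a).

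**Two properties of the maps.** By Eq. [5], every coordinate of $F$ is a power series with nonnegative coefficients summing to at most $1$. Such series are closed under composition. Fix the digits, and let $f_\ell(v)$ be the output obtained by starting at level $\ell$ from an arbitrary state $v\in[0,1]^h$. Then $f_\ell$ is also such a series.

Next, let two states differ by at most $\eta\le1$ in each coordinate. Their $I$ and $\Sigma$ coordinates remain within $\eta$, since $\check\phi$ is $1$-Lipschitz. Convexity of $\check\phi'$ on $[0,1]$ and Eq. [3] give $|\check\phi'(\rho)-\check\phi'(\rho')|\le\frac12|\rho-\rho'|^{1/2}$. Thus each layer increases the difference of the $K$ coordinates by at most $\sqrt\eta$, and

$$|f_\ell(v)-f_\ell(v')|\le Cp\,\|v-v'\|_\infty^{1/2}. \tag{8}$$

**Interpolation.** Fix $m\ge2$. Take $m$ Chebyshev nodes in each interval $[1-2^{-i},1-2^{-i-1}]$ with $0\le i<4m$, together with the node $1$. A point in one of these intervals receives the Lagrange weights of that interval. A point above $1-2^{-4m}$ is rounded to $1$.

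Taking products gives $R=(4m^2+1)^h$ nodes $\xi\in[0,1]^h$ and weights $w_\xi(v)$ with $\sum_\xi|w_\xi(v)|\le m^h$.

The complex disc about the midpoint of each interval, with radius three times the half-length, lies in the closed unit disc. By Cauchy's estimate, every monomial $z^j$ is within $\frac32\,3^{-m}$ of a polynomial of degree less than $m$ on that interval. Its interpolation error is therefore at most $3m\,3^{-m}$, *uniformly in $j$*.

Replacing one factor at a time, a monomial in $h$ variables has error at most $3hm^h3^{-m}$. The same bound holds for $f_\ell$, since its coefficients are nonnegative and sum to at most $1$. By Eq. [8], rounding adds at most $Cp\,4^{-m}$. Hence

$$\Big|f_\ell(v)-\sum_\xi w_\xi(v)f_\ell(\xi)\Big|\le Cp\,m^h3^{-m}. \tag{9}$$

**Proof of (b).** Define

$$H_\ell(e,e')_{\xi,\xi'}=w_{\xi'}\big(F_{\ell,e,e'}(\xi)\big).$$

Let $a$ be the indicator of the node $(1,\dots,1)$, and let $b_\xi=f_p(\xi)$, which does not depend on the digits.

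By Eq. [9], the vector $(f_{\ell-1}(\xi))_\xi$ equals $H_\ell(e_\ell,e'_\ell)(f_\ell(\xi))_\xi$ up to an entrywise error $Cp\,m^h3^{-m}$. Each $H_\ell$ has $\ell_\infty$ operator norm at most $m^h$. Telescoping gives

$$|\tilde K(x,x')-K(x,x')|\le Cp^2m^{hp}3^{-m}.$$

This is at most $\delta$ when $m$ is a sufficiently large constant times $\log^2(N/\delta)$. Then $R=\tilde O(1)$, and all the matrices are built in $\tilde O(1)$ operations.

**Proof of (c).** Let $\nu_\ell$ and $\nu'_\ell$ count the coordinates whose $\ell$-th digit is not forced to be zero in the output and input lattices. Both sequences are monotone, take values in $\{0,\dots,d\}$, and sum to $\log_2(N/k)$. Cut $\{1,\dots,p\}$ into at most $2d+1$ runs on which both are constant.

Expand the matrix product over the indices at the ends of the runs. This writes the block as a sum of at most $R^{2d+2}$ Kronecker products, each with one factor per run.

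To apply one such product, first process the runs with $\nu_\ell\le\nu'_\ell$ and then the others. Within a run, process one digit position at a time while carrying one index of size $R$. Each step replaces $\nu'_\ell$ input bits by $\nu_\ell$ output bits. The number of bits first decreases from $\log_2(N/k)$ and then increases back to that value. So each of the $p$ steps costs $O(R^2N/k)$. ∎

## E Approximation of the CNTK on Sparse Grids

We prove Proposition 2. Set $\Lambda(x)=p^{-C}\min_i\sqrt{\mu(x_i)}$, with $C$ large enough that Proposition 1(a) gives part (a). Let $i(x)$ be a coordinate attaining this minimum. We will use

$$n^{\alpha-1}\sqrt{\mu(c)}\ge3^{p/2}\,3^{-p/2}=1. \tag{10}$$

**Proof of (b).** Call $u=(u(z_1),\dots,u(z_d))$ the *shape* of $z$, and put $|u|=\prod_iu_i$. There are $(p+1)^d$ shapes, and the boxes $Q_z$ of one shape are disjoint.

Let $\Delta_u$ map $f$ to its differences $\Delta f(z)$ of shape $u$. Let $J_u$ have the corresponding columns $\mathbf 1_{Q_z}$. Then $I-\Pi_k=\sum_{|u|<k}J_u\Delta_u$, and Cauchy–Schwarz gives

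$$K_k^\perp\preceq(p+1)^d\sum_{|u|<k}J_u\Delta_uK\Delta_u^TJ_u^T. \tag{11}$$

By Theorem 2, $K=\mathbb E\sum_X\mathbf 1_X\mathbf 1_X^T$, where each cell is a product $X=\prod_iX_i$. For a fixed $u_i<n$, the intervals $[z_i-u_i,z_i]$ with $u(z_i)=u_i$ are disjoint, and an arc has at most two boundary edges. For $u_i=n$, there is only the index $z_i=0$. Thus $\Delta_u\mathbf 1_X$ has at most $2^d$ nonzero entries, and

$$\Delta_uK\Delta_u^T\preceq2^d\operatorname{diag}(\sigma_z),\qquad\sigma_z=\mathbb E\prod_{i=1}^d\sum_{X_i}\big(\Delta\mathbf 1_{X_i}(z_i)\big)^2 .$$

The $i$-th sum equals $1$ if $z_i=0$. Otherwise, it equals $2$ if the partition separates $z_i$ from $z_i-u_i$, and $0$ if it does not.

Let $x\in Q_z$ and $i=i(x)$. If $z_i\ne0$, then $z_i$ and $z_i-u_i$ are within $2u_i$ of $x_i$, and Proposition 1(b) bounds their separation probability. If $z_i=0$, use $\sigma_z\le2^d$ and Eq. [10]. In both cases,

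$$\sigma_z\lesssim u_i^{\alpha-1}\sqrt{\mu(x_i)}\lesssim|u|^{\alpha-1}\Lambda(x).$$

Each summand in Eq. [11] is at most $2^d\sum_z\sigma_z\mathbf 1_{Q_z}\mathbf 1_{Q_z}^T$. The diagonal of this matrix is $\lesssim k^{\alpha-1}\Lambda$. Since $\mathbf 1_Q\mathbf 1_Q^T\preceq|Q|\operatorname{diag}(\mathbf 1_Q)$, the matrix itself is $\lesssim k^\alpha\Lambda$. Summing over shapes proves (b).

**Proof of (c).** For $k\le n$, group the pixels according to $i=i(x)$, the number $\lfloor x_i/k\rfloor$, and their other coordinates. There are at most $dN/k$ groups, and Proposition 1(b) with $c=x_i$ gives the bound. For $n<k\le N$, any division into $N/k$ groups works, by Eq. [10]. ∎

## F The Recursive Solver

We prove Theorem 4, assuming that $S$ is nonempty. Write $K=\Phi\Phi^T$ with $\Phi$ square and invertible, and let $\Phi_x$ be its rows, viewed as column vectors. The algorithm never forms $\Phi$. Let $W$ be the diagonal matrix with $W(x)=1/(\Lambda(x)+\lambda)$ on $S$ and $W(x)=0$ elsewhere. For $T\ge1$, put

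$$M^*(T)=I+\Phi^TW\Phi/T .$$

### F.1 Shrinking the Kernel and the Mask

**Lemma 1.** *Let $k$ be a power of two, $T=Pk^\alpha$ and $\Psi=\Pi_k\Phi$. In $\tilde O(N)$ operations, one can sample a diagonal matrix $\tilde W\succeq0$ with $\tilde O(N/k)$ nonzero entries such that, with probability at least $1-\delta/N$,*

$$\tfrac16M^*(T)\preceq I+\Psi^T\tilde W\Psi\preceq6M^*(T).$$

*Proof.* Let $M^\circ=I+\Psi^TW\Psi/T$. By Proposition 2(b),

$$\|W^{1/2}(\Phi-\Psi)\|^2=\|W^{1/2}K_k^\perp W^{1/2}\|\le T .$$

The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ then gives $\frac13M^*(T)\preceq M^\circ\preceq3M^*(T)$. If $k>N$, then $\Psi=0$, and we take $\tilde W=0$.

Now let $k\le N$. Fix $x\in S$, and let $\mathcal G$ be its group from Proposition 2(c). Let $W(\mathcal G)$ be the total weight of the group, and let $\bar\Phi$ be the $W$-weighted mean of its rows $\Phi_{x'}$. By convexity,

$$W(\mathcal G)\,\bar\Phi\bar\Phi^T/T\preceq M^*(T)\preceq3M^\circ,$$

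so $\bar\Phi^T(M^\circ)^{-1}\bar\Phi\le3T/W(\mathcal G)$.

By Proposition 2(b) and (c), both $\|\Psi_x-\Phi_x\|^2$ and $\|\Phi_x-\bar\Phi\|^2$ are at most $T\Lambda(x)/k$. Decompose $\Psi_x=\bar\Phi+(\Phi_x-\bar\Phi)+(\Psi_x-\Phi_x)$. Using $M^\circ\succeq I$ and $W(x)\Lambda(x)\le1$, we obtain

$$\frac{W(x)}T\,\Psi_x^T(M^\circ)^{-1}\Psi_x\le\chi(x):=\frac{9W(x)}{W(\mathcal G)}+\frac6k .$$

These bounds are explicit, and their sum over $S$ is $\bar\chi\le(9d+6)N/k$.

Draw $x\in S$ with probability $\chi(x)/\bar\chi$, and form

$$I+\frac{\bar\chi\,W(x)}{\chi(x)\,T}\,\Psi_x\Psi_x^T .$$

This matrix has mean $M^\circ$ and is at most $(1+\bar\chi)M^\circ$. By matrix Chernoff, the average of $O((N/k)\log(N/\delta))$ independent copies lies between $\frac12M^\circ$ and $\frac32M^\circ$ with the stated probability. The average has the form $I+\Psi^T\tilde W\Psi$. ∎

### F.2 The Chain of Systems

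Let $\kappa\ge2$ be a power of two, chosen below. Put $k_j=\kappa^j$, and let $J$ be the first index with $k_J>N$. Set $T_0=1$ and $M_0=M^*(1)$. For $1\le j\le J$, set $T_j=Pk_j^\alpha$, and let $M_j$ be the matrix given by Lemma 1 for $k_j$. In particular, $M_J=I$.

With probability at least $1-\delta$, all the samples succeed, and we assume this from now on. Then

$$\tfrac1{36}M_{j+1}\preceq M_j\preceq36\,\frac{T_{j+1}}{T_j}\,M_{j+1},\qquad\|M_j\|\le\Xi:=6\Big(1+\frac{N^C}{\min_x\Lambda(x)}\Big)=N^{O(1)}. \tag{12}$$

Let $V_j$ be the space of vectors $\Phi^Ty$ with $y$ supported on $\Gamma_{k_j}$. We store such a vector through $y$. These spaces decrease with $j$, and $V_0$ is the whole space.

Let $E_j=M_j-I$, and let $W_j$ be its weight matrix, with $W_0=W$. Then

$$E_j\Phi^Ty=\Phi^T\big(\Pi_{k_j}^TW_j\Pi_{k_j}Ky\big)\in V_j .$$

To evaluate this, we need $Ky$ only on $\Gamma_{k_j}$, and only the $\tilde O(N/k_j)$ rows of $\Pi_{k_j}$ on which $W_j$ is nonzero. Hence $E_j$ and $E_{j+1}$ can each be applied to a vector of $V_j$ in $\tilde O(N/k_j)$ operations.

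### F.3 Approximate Inverses

Put $\zeta=1/(2\Xi^2)$ and $B_J=I$. We construct symmetric matrices $B_j$, for $j=J-1,\dots,1$, such that

$$\tfrac12M_j^{-1}\preceq B_j\preceq\tfrac32M_j^{-1}. \tag{13}$$

Suppose that $B_{j+1}$ satisfies Eq. [13]. By Eq. [12], the spectrum of $B_{j+1}M_j$ lies in $[1/72,\ 54\,T_{j+1}/T_j]$. Chebyshev iteration gives $\hat B_j$ within a factor $1\pm\zeta$ of $M_j^{-1}$ in

$$m_j=O\Big(\sqrt{T_{j+1}/T_j}\,\log N\Big)$$

steps. This also defines $\hat B_0$. For $j\ge1$, set

$$B_j=I-E_j+E_j\hat B_jE_j .$$

We have the identity $M_j^{-1}=I-E_j+E_jM_j^{-1}E_j$, and

$$E_jM_j^{-1}E_j\preceq M_j\preceq\Xi^2M_j^{-1}.$$

So $B_j-M_j^{-1}$ lies between $-\frac12M_j^{-1}$ and $\frac12M_j^{-1}$, which is Eq. [13].

### F.4 Running Time

Both $M_j$ and $B_{j+1}$ preserve $V_j$. Applying $B_{j+1}$ to a vector of $V_j$ calls $\hat B_{j+1}$ once, on a vector of $V_{j+1}$. Thus the cost $c_j$ of applying $\hat B_j$ on $V_j$ satisfies

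$$c_j\le m_j\big(LN/k_j+c_{j+1}\big),\qquad c_J=0,$$

for some $L=\tilde O(1)$.

For $j\ge1$, we have $m_j=O(\kappa^{\alpha/2}\log N)$. Since $\alpha<2$, a choice $\kappa=O\big((\log N)^{2/(2-\alpha)}\big)$ makes $m_j\le\kappa/2$. Downward induction then gives $c_j\le\kappa LN/k_j$ for $j\ge1$. Finally, $m_0=O(\sqrt P\,\kappa^{\alpha/2}\log N)$, so $c_0\le2m_0LN=\tilde O(N)$.

### F.5 Returning to the Original System

Restrict $W$ to $S$, and let $\Phi_S$ consist of the rows in $S$. The Woodbury identity gives

$$(K_{S,S}+W^{-1})^{-1}=W-W\Phi_SM_0^{-1}\Phi_S^TW .$$

The subtracted term is at most $W$, and $W\preceq\Xi\,(K_{S,S}+W^{-1})^{-1}$. Replacing $M_0^{-1}$ by $\hat B_0$ therefore gives an approximation of $(K_{S,S}+W^{-1})^{-1}$ within a factor $1\pm\frac12$. It takes $\tilde O(N)$ operations to apply, because $\Phi_S(\Phi^Ty)=(Ky)_S$.

By Proposition 2(a),

$$K_{S,S}+\lambda I\preceq K_{S,S}+W^{-1}\preceq2(K_{S,S}+\lambda I).$$

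A final Chebyshev iteration with $O(\log(1/\delta))$ steps produces $B$. ∎

## G Proof of Theorem 1

Let $\eta=(\delta/N)^{C'}$ for a sufficiently large constant $C'$. Apply Theorem 3 with entrywise accuracy $\eta\min_x\Lambda(x)/N$, and replace $\tilde K$ by its symmetric part. Since $K\succeq\Lambda$,

$$(1-\eta)K\preceq\tilde K\preceq(1+\eta)K .$$

Hence $\tilde K$ satisfies Proposition 2 with $\Lambda/2$ and $4P$ in place of $\Lambda$ and $P$.

Each $\Gamma_k$ is a union of at most $(p+1)^d$ lattices of index $k$. Assign each of its points to one such lattice. Theorem 3(c), which applies equally to the transpose, then shows that $\tilde K_{\Gamma_k,\Gamma_k}$ can be multiplied by a vector in $\tilde O(N/k)$ operations.

Theorem 4, applied to $\tilde K$ with accuracy $\eta$, gives a symmetric map $B_\lambda$ within a factor $1\pm O(\eta)$ of $(K_{S,S}+\lambda I)^{-1}$. Return $\tilde K_{:,S}B_\lambda Y_S$. Since $N^{-C}I\preceq K\preceq NI$, the error is at most $N^{O(1)}\eta\|Y_S\|_2\le\delta\|Y_S\|_2$. This proves the claim for $\hat Y_\lambda$.

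For Eq. [2], the case $t=0$ is trivial, so let $t>0$. By the case $\lambda=0$ and the same bounds on $K$, it suffices to compute $e^{-tK_{S,S}}Y_S$ with error $\delta N^{-C''}\|Y_S\|_2$, for a suitable constant $C''$.

Interpolate the function $z\mapsto e^{m-m/z}$ at $m+1$ Chebyshev nodes of $[0,1]$, and call the interpolant $\psi$. By the rational approximation and interpolation bounds in Appendix A, its uniform error is $O(m^22^{-m})$. With

$$A=\big(I+\tfrac tmK_{S,S}\big)^{-1},$$

the matrix $\psi(A)$ approximates $e^{-tK_{S,S}}$ to the required accuracy for some $m=O(\log(N/\delta))$.

For $\lambda=m/t$, we have $\|\lambda B_\lambda-A\|=O(\eta)$. A polynomial of degree $m$ that is bounded by a constant on $[0,1]$ has coefficients of size $e^{O(m)}$. Therefore

$$\|\psi(\lambda B_\lambda)-\psi(A)\|\le e^{O(m)}\eta,$$

which is small enough when $C'$ is large. Evaluating $\psi(\lambda B_\lambda)Y_S$ takes $m$ applications of $B_\lambda$. The total cost is $\tilde O(N)$, and the two constructions, for $\lambda=0$ and $\lambda=m/t$, fail with probability at most $2\eta\le\delta$. ∎
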